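# A Short Proof of the Optimality of Cross-Validation Model Averaging for the Generalized Functional Linear Model

Claude

*Autonomous unpublished manuscript*

**Abstract:** Zhang and Zou (2020) showed that leave-one-out cross-validation selects asymptotically optimal averaging weights in a generalized functional linear model. Their setting has a fixed design, a smooth link, independent errors with bounded variances, and nested candidate models with at most $p=o(n^{1/4})$ components. The mean scores have uniformly nonsingular Jacobians, and the squared approximation error grows faster than $\sqrt n\,p^2$. We give a short and elementary proof under the same conditions. One moment bound, which we prove directly, controls both the candidate estimators and the noise in the criterion. The proof needs no metric entropy or Banach space theory, and its bounds do not involve the number of candidates. We also show that the assumed stability of the leave-one-out fits follows from the other conditions when the Jacobian bound holds on the whole parameter space.

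**Keywords:** generalized functional linear model; cross-validation; model averaging; asymptotic optimality; contraction inequality

## 1. Introduction

The generalized functional linear model relates a scalar response to a curve through a link function (James 2002; Müller and Stadtmüller 2005). To fit it, one expands the curve in a basis and keeps finitely many terms. Model averaging combines the fits obtained at several truncation points. The usual justification for a choice of weights is asymptotic optimality in the sense of Li (1987): the resulting loss is asymptotically as small as that of the best weights.

For linear models, this property was obtained for Mallows weights by Hansen (2007) and for jackknife weights by Hansen and Racine (2012). Zhang et al. (2016) and Ando and Li (2017) studied generalized linear models. Zhang and Zou (2020) treated the generalized functional linear model with quasi-likelihood estimators of diverging dimension, and their Theorem 1 is our subject. Later general frameworks use different hypotheses. Yu et al. (2024) allow general losses, and their basic theory assumes a mean-square rate for the candidate estimators. Yu et al. (2026) average Lasso estimators under convex criteria and Bernstein moment conditions. In the present setting the errors have only two moments, and the rate of the estimators has to be proved.

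The proof of Zhang and Zou (2020), the only one known to us, uses four lemmas. The first is a maximal inequality under an entropy condition, imported from the theory of type 2 maps between Banach spaces (see Wu 1981). It is applied once on the parameter space and once on the weight simplex. The theorem is then reduced to two uniform limits of ratios, one of which is split into three more.

This article makes three contributions. First, we observe that the noise in the score equations and the gradient of the noise in the criterion are sums of the same form. A single bound in the largest model therefore handles all candidates and all weights, and the triangle inequality finishes the proof. Second, we settle two points left open by the original argument. The constant in its maximal inequality depends on a parameter set of growing dimension, and this dependence is not tracked. It also applies the mean value theorem, as an equality, to a vector-valued map. Third, we show that the condition on the leave-one-out fits is redundant when the Jacobian condition holds globally.

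The ideas behind our two lemmas are known. Lemma A1 is a fixed-design, finite-variance version of the dimension-free gradient bounds of Foster et al. (2018). Its proof is the term-by-term argument for the contraction inequality (Ledoux and Talagrand 1991; Meir and Zhang 2003), with extra random signs as in Maurer (2016). Lemma A2 uses the variational argument of Ekeland (2011). We prove both in full. The score identity in Step 1 of our proof and the use of the Cauchy–Schwarz inequality in Step 3 come from Zhang and Zou (2020).

Section 2 describes the estimator, Section 3 states the results, and Section 4 concludes. Appendices A and B contain the whole proof of the theorem. Appendix C treats the redundant condition.

## 2. Model Averaging for the Generalized Functional Linear Model

### 2.1. The Model and Its Approximations

We observe non-random square integrable curves $X_i$ and responses

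$$
y_i=\mu_i+e_i,\qquad \mu_i=g(\eta_i),\qquad \eta_i=\alpha+\int\beta(t)X_i(t)\,d\omega(t),\qquad i=1,\dots,n,
$$

where $g$ is a known link. Let $\varepsilon_{i,j}$ be the $j$th coefficient of $X_i$ in a non-random orthonormal basis, such as the principal component basis of the curves. The $m$th of $M$ candidate models uses the regressors

$$
z_{i,m}=(1,\varepsilon_{i,1},\dots,\varepsilon_{i,p_m})^T,\qquad p_1<\dots<p_M=p,\quad p\ge1 .
$$

The dimensions $p_m$ and the number $M$ may depend on $n$. Put $z_i=z_{i,M}$. We pad coefficient vectors $\beta\in\mathbb R^{p_m+1}$ with zeros, so that $z_{i,m}^T\beta=z_i^T\beta$.

Let $\sigma^2(\cdot)$ be the variance function, and put $v(t)=g'(t)/\sigma^2(g(t))$. The estimator $\hat\beta^{(m)}$ is a zero of the quasi-score

$$
U_m(\beta)=\frac1n\sum_{i=1}^n\{y_i-g(z_i^T\beta)\}\,v(z_i^T\beta)\,z_{i,m},\qquad \beta\in\mathbb R^{p_m+1}.
$$

The leave-one-out estimator $\tilde\beta^{(m)}_{-j}$ is a zero of the same sum with the $j$th term removed.

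### 2.2. The Averaging Estimator

Define the vectors $\hat\eta^{(m)}=(z_i^T\hat\beta^{(m)})_{i\le n}$ and $\tilde\eta^{(m)}=(z_i^T\tilde\beta^{(m)}_{-i})_{i\le n}$. For $w$ in the simplex $H_n=\{w\in[0,1]^M:\sum_m w_m=1\}$, let

$$
\hat\mu(w)=g\Big(\sum_m w_m\hat\eta^{(m)}\Big),\qquad \tilde\mu(w)=g\Big(\sum_m w_m\tilde\eta^{(m)}\Big),
$$

with $g$ applied to each coordinate. The selected weight $\hat w$ minimizes

$$
CV(w)=\|y-\tilde\mu(w)\|^2
$$

over $H_n$, and the final estimator is $\hat\mu(\hat w)$. Weights are judged by the loss $L_n(w)=\|\mu-\hat\mu(w)\|^2$. All norms of vectors are Euclidean.

## 3. Asymptotic Optimality

### Notations and Conditions

We keep the standing assumptions of Zhang and Zou (2020). The link is strictly monotone and twice continuously differentiable, with $|g'|\le c$ and $|g''|\le c_1$. The variance function is bounded above and away from zero, and has a bounded derivative. Hence

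$$
g'\text{ and }v\text{ are bounded and Lipschitz.}\tag{1}
$$

Also, $\sup_i|\eta_i|\le C_\eta$. The pseudo-true parameter $\beta_\star^{(m)}$ is the unique zero of

$$
V_m(\beta)=\frac1n\sum_{i=1}^n\{g(z_i^T\beta)-\mu_i\}\,v(z_i^T\beta)\,z_{i,m},
$$

and it is assumed to satisfy $\|\beta_\star^{(m)}\|^2\le C_b(p_m+1)$. Put

$$
\eta_\star^{(m)}=(z_i^T\beta_\star^{(m)})_{i\le n},\qquad \mu_\star(w)=g\Big(\sum_m w_m\eta_\star^{(m)}\Big),\qquad \xi_n=\inf_{w\in H_n}\|\mu-\mu_\star(w)\|^2 .
$$

No constant depends on $n$ or $m$. The conditions are numbered as in the original paper.

**Condition 1.** *With probability tending to one, all the estimators of Section 2.1 exist.*

**Condition 2.** *The $e_i$ are independent, with $\mathbf Ee_i=0$ and $\mathbf Ee_i^2\le C_1$.*

**Condition 3.** *$\|z_{i,m}\|^2\le C_2(p_m+1)$ for all $i$ and $m$.*

**Condition 4.** *$\sqrt n\,p^2/\xi_n\to0$ and $p^4/n\to0$.*

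**Condition 5.** *$\max_m\|\tilde\eta^{(m)}-\hat\eta^{(m)}\|^2=O_p(p^4)$.*

**Condition 6.** *For all $m$ and $\beta$, the smallest singular value of the Jacobian $V_m'(\beta)$ is at least $C_0>0$.*

Condition 1 only says that the procedure is defined. The original version places $\hat\beta^{(m)}$ in a compact set, which we do not need, and leaves the existence of the leave-one-out estimators implicit. The original Condition 5 asks for $O_p(p_m^4)$ in each model. This implies our version when $M$ is fixed, which is the case treated in the original proof. Proposition 1 shows that nothing is added by the maximum when $M$ grows.

**Theorem 1** (Zhang and Zou 2020). *Under the standing assumptions and Conditions 1–6,*

$$
\frac{L_n(\hat w)}{\inf_{w\in H_n}L_n(w)}\xrightarrow{p}1 .
$$

**Proof.** See Appendix B. □

**Proposition 1.** *Under the standing assumptions, Conditions 1–3 and 6 together with $p^4/n\to0$ imply Condition 5. It may therefore be omitted from Theorem 1.*

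**Proof.** See Appendix C. □

**Remark 1.** For bounded $p$, Condition 4 reduces to $n/\xi_n^2\to0$. For fixed $M$, the proof also covers non-nested candidates and weights in $[0,1]^M$. One lets $z_i$ collect every regressor used by some candidate and puts $p=\max_m p_m$. The bounds then change only by factors depending on $M$. This gives the extensions in Remarks 1 and 2 of Zhang and Zou (2020).

**Remark 2.** The original paper does not specify the range of $\beta$ in Condition 6, and the proof of Theorem 1 also works under a local version. Suppose that the symmetric matrix $V_m'$ has all eigenvalues at least $C_0$ on a convex set containing $\beta_\star^{(m)}$ and $\hat\beta^{(m)}$. For $\beta$ in this set, the scalar mean value theorem gives

$$
(\beta-\beta_\star^{(m)})^TV_m(\beta)\ge C_0\|\beta-\beta_\star^{(m)}\|^2 .
$$

This replaces Lemma A2, which is our only use of Condition 6 in that proof. We do not claim Proposition 1 under this local version.

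**Remark 3.** As in the original paper, $\beta_\star^{(m)}$ is unique, and under Condition 6 this is no extra restriction. A differentiable self-map of $\mathbb R^k$ with everywhere invertible Jacobian is a local homeomorphism (Saint Raymond 2002). If the inverse Jacobian is also bounded, the map is bijective, by Hadamard's theorem in the form of John (1968).

## 4. Concluding Remarks

Theorem 1 rests on one estimate. For bounded Lipschitz $f$, the sum $\sum_ie_if(z_i^T\beta)z_i$ is $O_p(\sqrt n\,p^{3/2})$ uniformly on a ball of radius of order $\sqrt p$. The choice $f=v$ gives the rate of the candidate estimators, and the choice $f=g'$ bounds the noise in the criterion. Both lead to the quantity $\sqrt n\,p^2$ in Condition 4. We have not studied whether that condition is sharp, or the case of random curves with estimated principal components.

## Appendix A. Lemmas and Proofs

Put $\kappa=\sqrt{C_2(p+1)}$, so that $\|z_i\|\le\kappa$. For $f:\mathbb R\to\mathbb R$ and $\beta\in\mathbb R^{p+1}$, define

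$$
S_f(\beta)=\sum_{i=1}^n e_i\,f(z_i^T\beta)\,z_i .
$$

**Lemma A1.** *Assume Conditions 2 and 3. If $|f|\le1$ and $f$ is $1$-Lipschitz, then for every $r>0$,*

$$
\mathbf E\sup_{\|\beta\|\le r}\|S_f(\beta)\|\le2\kappa(\kappa r+1)\sqrt{2C_1n}.
$$

*Consequently, for any bounded Lipschitz $f$ and any possibly random $r_n=O_p(\sqrt p)$,*

$$
\sup_{\|\beta\|\le r_n}\|S_f(\beta)\|=O_p(\sqrt n\,p^{3/2}).\tag{A1}
$$

**Proof of Lemma A1.** Let $\theta=(\beta,u)$ range over $\|\beta\|\le r$, $\|u\|\le1$. Put $\psi_i(\theta)=f(z_i^T\beta)\,z_i^Tu$, so that $\sup_\beta\|S_f(\beta)\|=\sup_\theta\sum_ie_i\psi_i(\theta)$. Let $e'$ be an independent copy of $e$. The variables $a_i=e_i-e_i'$ are independent and symmetric, with $\mathbf Ea_i^2\le2C_1$. Jensen's inequality gives

$$
\mathbf E\sup_\theta\sum_ie_i\psi_i\le\mathbf E\sup_\theta\sum_ia_i\psi_i .
$$

We now replace each $\psi_i$ by the linear function $\ell_i(\theta)=2z_i^T(\kappa\beta+s_iu)$, where the $s_i$ are independent uniform signs, independent of $e$ and $e'$. Since $|x|+|y|\le|x+y|+|x-y|$,

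$$
|\psi_i(\theta)-\psi_i(\theta')|\le\kappa|z_i^T(\beta-\beta')|+|z_i^T(u-u')|\le\mathbf E_{s_i}|\ell_i(\theta)-\ell_i(\theta')| .\tag{A2}
$$

For bounded functions $A,\phi$ of $\theta$ and real $a$, the symmetry between $\theta$ and $\theta'$ gives

$$
\sup_\theta(A+a\phi)+\sup_\theta(A-a\phi)=\sup_{\theta,\theta'}\big\{A(\theta)+A(\theta')+|a|\,|\phi(\theta)-\phi(\theta')|\big\}.
$$

By (A2), the right side for $\phi=\psi_i$ is at most the $s_i$-expectation of the right side for $\phi=\ell_i$. As $a_i$ is symmetric, it follows that

$$
\mathbf E\sup_\theta(A+a_i\psi_i)\le\mathbf E\sup_\theta(A+a_i\ell_i).
$$

Apply this for $i=1,\dots,n$ in turn, conditionally on $(a_j,s_j)_{j\ne i}$, with $A=\sum_{j<i}a_j\ell_j+\sum_{j>i}a_j\psi_j$. We obtain

$$
\mathbf E\sup_\theta\sum_ia_i\psi_i\le\mathbf E\sup_\theta\sum_ia_i\ell_i=2\kappa r\,\mathbf E\Big\|\sum_ia_iz_i\Big\|+2\,\mathbf E\Big\|\sum_is_ia_iz_i\Big\| .
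$$

Each of the last two norms has second moment at most $2C_1n\kappa^2$, which proves the first claim.

For (A1), rescale $f$, choose $K$ so that $r_n\le K\sqrt p$ with probability as close to one as desired, and apply Markov's inequality with $r=K\sqrt p$. □

**Lemma A2.** *Under Condition 6, $C_0\|\beta-\beta_\star^{(m)}\|\le\|V_m(\beta)\|$ for all $\beta\in\mathbb R^{p_m+1}$.*

**Proof of Lemma A2.** Fix $\beta$ and $0<\lambda<C_0$. The function $F(b)=\|V_m(b)\|+\lambda\|b-\beta\|$ is continuous and tends to infinity with $\|b\|$, so it has a minimizer $b$. Put $h=-V_m'(b)^{-1}V_m(b)$. Then $\|h\|\le\|V_m(b)\|/C_0$ and $V_m(b+th)=(1-t)V_m(b)+o(t)$. As $t\downarrow0$,

$$
0\le F(b+th)-F(b)\le-t(1-\lambda/C_0)\|V_m(b)\|+o(t).
$$

Thus $V_m(b)=0$, that is, $b=\beta_\star^{(m)}$. Now $F(b)\le F(\beta)$ reads $\lambda\|\beta_\star^{(m)}-\beta\|\le\|V_m(\beta)\|$. Let $\lambda\uparrow C_0$. □

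## Appendix B. Proof of Theorem 1

We work on the event in Condition 1. By Condition 2, $\|e\|=O_p(\sqrt n)$. By (1), the bound (A1) applies to $f=v$ and to $f=g'$.

**Step 1. The candidate estimators.** The vector $n\{U_m(\beta)+V_m(\beta)\}$ consists of the first $p_m+1$ coordinates of $S_v(\beta)$. Since $U_m(\hat\beta^{(m)})=0$, Lemma A2 gives

$$
C_0n\,\|\hat\beta^{(m)}-\beta_\star^{(m)}\|\le\|S_v(\hat\beta^{(m)})\|\qquad\text{for all }m.\tag{A3}
$$

We use (A3) twice. The trivial bound

$$
\sup_\beta\|S_v(\beta)\|\le\sup|v|\cdot\kappa\sqrt n\,\|e\|=O_p(n\sqrt p),
$$

together with $\|\beta_\star^{(m)}\|^2\le C_b(p+1)$, shows that $r_n=\max_m\|\hat\beta^{(m)}\|=O_p(\sqrt p)$. Then (A1) with this radius gives

$$
\max_m\|\hat\beta^{(m)}-\beta_\star^{(m)}\|=O_p(p^{3/2}/\sqrt n).\tag{A4}
$$

**Step 2. The averaged fits.** Multiplying (A4) by $\kappa\sqrt n$ gives $\max_m\|\hat\eta^{(m)}-\eta_\star^{(m)}\|=O_p(p^2)$. Since $g$ is $c$-Lipschitz and the weights are convex, this bound and Condition 5 yield

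$$
D:=\sup_{w\in H_n}\big\{\|\tilde\mu(w)-\hat\mu(w)\|+\|\hat\mu(w)-\mu_\star(w)\|\big\}=O_p(p^2).
$$

For every $w$, any two of $\tilde\mu(w)$, $\hat\mu(w)$ and $\mu_\star(w)$ are within distance $D$.

**Step 3. The noise in the criterion.** The inner product $\langle e,\mu_\star(w)\rangle$ is the value of $\beta\mapsto\sum_ie_ig(z_i^T\beta)$ at $\sum_mw_m\beta_\star^{(m)}$. This function has gradient $S_{g'}$, and all these points lie in the ball of radius $r=\sqrt{C_b(p+1)}$. The Cauchy–Schwarz inequality, the scalar mean value theorem and (A1) give

$$
T:=\sup_{w,w'\in H_n}\langle e,\tilde\mu(w')-\tilde\mu(w)\rangle\le2\|e\|D+2r\sup_{\|\beta\|\le r}\|S_{g'}(\beta)\|=O_p(\sqrt n\,p^2).
$$

**Step 4. Comparison of losses.** Let $w\in H_n$. Substituting $y=\mu+e$ in $CV(\hat w)\le CV(w)$ and expanding, we get

$$
\|\mu-\tilde\mu(\hat w)\|^2\le\|\mu-\tilde\mu(w)\|^2+2T .
$$

Taking square roots and using the triangle inequality,

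$$
\sqrt{L_n(\hat w)}\le\sqrt{L_n(w)}+2D+\sqrt{2T},\qquad\sqrt{L_n(w)}\ge\sqrt{\xi_n}-D .
$$

By Condition 4, both $\sqrt n\,p^2$ and $p^4$ are $o(\xi_n)$, so $D$ and $\sqrt T$ are $o_p(\sqrt{\xi_n})$. Hence, with probability tending to one,

$$
1\le\left\{\frac{L_n(\hat w)}{\inf_{w\in H_n}L_n(w)}\right\}^{1/2}\le1+\frac{2D+\sqrt{2T}}{\sqrt{\xi_n}-D}=1+o_p(1).\qquad\square
$$

## Appendix C. Proof of Proposition 1

Let $C$ denote constants that do not depend on $n$, $m$ or $j$. Write $\beta=\tilde\beta^{(m)}_{-j}$ and $\delta_{j,m}=\|\beta-\beta_\star^{(m)}\|$. The leave-one-out equation says that

$$
nU_m(\beta)=\{y_j-g(z_j^T\beta)\}\,v(z_j^T\beta)\,z_{j,m}.
$$

Moreover,

$$
|y_j-g(z_j^T\beta)|\le|e_j|+c\,|\eta_j-z_j^T\beta|\le\|e\|+C(p+\sqrt p\,\delta_{j,m}).
$$

The score identity of Step 1 and Lemma A2 therefore give

$$
C_0n\,\delta_{j,m}\le\|S_v(\tilde\beta^{(m)}_{-j})\|+C\sqrt p\,(\|e\|+p)+Cp\,\delta_{j,m}.
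$$

For large $n$, the last term is at most half of the left side. The middle term is $O_p(\sqrt{np})$ and does not depend on $j$ or $m$. As in Step 1, the trivial bound on $S_v$ shows that $\max_{j,m}\|\tilde\beta^{(m)}_{-j}\|=O_p(\sqrt p)$, and then (A1) gives $\max_{j,m}\delta_{j,m}=O_p(p^{3/2}/\sqrt n)$.

The proof of (A4) used only Conditions 1–3 and 6. Combining the two rates,

$$
\max_m\|\tilde\eta^{(m)}-\hat\eta^{(m)}\|^2\le n\kappa^2\max_{j,m}\|\tilde\beta^{(m)}_{-j}-\hat\beta^{(m)}\|^2=O_p(p^4).\qquad\square
$$

## References

Ando, Tomohiro, and Ker-Chau Li. 2017. A weight-relaxed model averaging approach for high-dimensional generalized linear models. *The Annals of Statistics* 45: 2654–79.

Ekeland, Ivar. 2011. An inverse function theorem in Fréchet spaces. *Annales de l'Institut Henri Poincaré C* 28: 91–105.

Foster, Dylan J., Ayush Sekhari, and Karthik Sridharan. 2018. Uniform convergence of gradients for non-convex learning and optimization. arXiv:1810.11059.

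Hansen, Bruce E. 2007. Least squares model averaging. *Econometrica* 75: 1175–89.

Hansen, Bruce E., and Jeffrey S. Racine. 2012. Jackknife model averaging. *Journal of Econometrics* 167: 38–46.

James, Gareth M. 2002. Generalized linear models with functional predictors. *Journal of the Royal Statistical Society: Series B* 64: 411–32.

John, Fritz. 1968. On quasi-isometric mappings, I. *Communications on Pure and Applied Mathematics* 21: 77–110.

Ledoux, Michel, and Michel Talagrand. 1991. *Probability in Banach Spaces*. Berlin: Springer.

Li, Ker-Chau. 1987. Asymptotic optimality for $C_p$, $C_L$, cross-validation and generalized cross-validation: Discrete index set. *The Annals of Statistics* 15: 958–75.

Maurer, Andreas. 2016. A vector-contraction inequality for Rademacher complexities. arXiv:1605.00251.

Meir, Ron, and Tong Zhang. 2003. Generalization error bounds for Bayesian mixture algorithms. *Journal of Machine Learning Research* 4: 839–60.

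Müller, Hans-Georg, and Ulrich Stadtmüller. 2005. Generalized functional linear models. *The Annals of Statistics* 33: 774–805.

Saint Raymond, Jean. 2002. Local inversion for differentiable functions and the Darboux property. *Mathematika* 49: 141–58.

Wu, Chien-Fu. 1981. Asymptotic theory of nonlinear least squares estimation. *The Annals of Statistics* 9: 501–13.

Yu, Dalei, Wenhui Li, and Xinyu Zhang. 2026. Optimal model averaging for high-dimensional models and scaling law. arXiv:2612.20667.

Yu, Dalei, Xinyu Zhang, and Hua Liang. 2024. Unified optimal model averaging with a general loss function based on cross-validation. arXiv:2412.09804.

Zhang, Haili, and Guohua Zou. 2020. Cross-validation model averaging for generalized functional linear model. *Econometrics* 8: 7.

Zhang, Xinyu, Dalei Yu, Guohua Zou, and Hua Liang. 2016. Optimal model averaging estimation for generalized linear models and generalized linear mixed-effects models. *Journal of the American Statistical Association* 111: 1775–90.
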